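# A Short Proof of the Graphical Characterization of Structural Controllability under the Binary Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Morse characterized the structurally controllable pairs $(A,B)$ for which $[A\ \ B]$ is a linear combination of rank-one matrices of zeros and ones, with free parameters as coefficients. Their proof rests on the Corfmat–Morse controllability criterion and on the matroid intersection theorem. This paper gives a short, self-contained proof of their full theorem which uses neither. The main step is a count. If every state can be reached from an input in the graph of the pair, then a nonzero uncontrollable eigenvalue would express some $r$ of the parameter values as rational functions of $r-1$ numbers. For algebraically independent values this is impossible.

## I. Introduction

In 1974 Lin [1] asked when the free entries of a matrix pair can be chosen so that the pair is controllable, and answered the question for a single input in terms of a directed graph. The multi-input case was settled by Shields and Pearson [2] and put in graphical form by Mayeda [3]. Simplified proofs followed [4], [5]. In all of this work, every nonzero entry is a parameter of its own.

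Corfmat and Morse [6] allowed a parameter to enter through any rank-one matrix, and derived an algebraic criterion from the theory of decentralized control. Parameterizations more general than Lin's have also been treated with matrix nets [7], with matroids [8], and with an analysis of the zeros of transfer matrices [9]. Liu and Morse [10] showed that when the rank-one matrices consist of zeros and ones, structural controllability can be read off a graph with colored arcs.

The difficult part of their theorem is that full generic rank and irreducibility imply structural controllability. In [10] this is reduced to the criterion of [6]. The matroid intersection theorem is used to match the rank conditions, and a quotient of a line graph is used to match the connectivity conditions. A similar route is taken for consensus networks in [11]. Here the criterion and the entire reduction are replaced by one short lemma, Lemma 1. Apart from elementary linear algebra, the proof needs only the eigenvector test for controllability and the fact that $r+1$ rational functions of $r$ numbers are algebraically dependent.

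Several ingredients are not new. Treating zero and nonzero eigenvalues separately is classical, and algebraically independent parameter values are used systematically by Murota [8]. The two graphical steps, in Sections IV-B and IV-C, are condensed forms of arguments in [10], the first of which goes back to Coates [12]. The contribution is the counting argument which proves Lemma 1. To our knowledge it has not appeared before.

### A. Linear Parameterization

Let $n,m,q$ be positive integers and let $\mathbf q=\{1,\dots,q\}$. A pair $(A_{n\times n},B_{n\times m})$ is *linearly parameterized* if

$$
[A\ \ B]=\sum_{k\in\mathbf q} g_k\,p_k\,h_k,\qquad h_k=[h_{k1}\ \ h_{k2}], \tag{1}
$$

where $p_1,\dots,p_q$ are free parameters and $g_k\in\mathbb R^n$, $h_{k1}\in\mathbb R^{1\times n}$, $h_{k2}\in\mathbb R^{1\times m}$ are constant. Zero terms can be dropped, so all $g_k$ and $h_k$ are taken to be nonzero. The pair is *structurally controllable* if it is controllable for at least one value of $p=(p_1,\dots,p_q)\in\mathbb R^q$.

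### B. Graph of $(A,B)$

The *graph* $\mathbb G$ of the pair has *state vertices* $1,\dots,n$ and *input vertices* $n+1,\dots,n+m$. It has an arc $(j,i)_k$ of *color* $k$ from $j$ to $i$ whenever the $i$th entry of $g_k$ and the $j$th entry of $h_k$ are both nonzero. Self-loops and parallel arcs of different colors may occur. No arc enters an input vertex.

### C. Binary Assumption

The *binary assumption* requires every entry of every $g_k$ and $h_k$ to be $0$ or $1$. In that case the $ij$th entry of $[A\ \ B]$ is the sum of the $p_k$ over the arcs $(j,i)_k$ of $\mathbb G$.

### D. Problem Formulation and Organization

The aim is to prove the main theorem of [10] directly, for all linearly parameterized pairs satisfying the binary assumption. Section II collects the definitions and two textbook facts. Section III states the theorem, and Section IV contains the proof.

## II. Preliminaries

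The graphical notions below are those of [10].

### A. Terminology

Paths, cycles and walks are directed. A single vertex counts as a path, and a vertex with a self-loop counts as a cycle. A subgraph is *spanning* if it contains every vertex. As in [10], $\mathbb G$ is said to have a *spanning forest rooted at the input vertices* if every state vertex can be reached by a path from some input vertex.

### B. Graphical Concepts

A *multi-colored subgraph* is a spanning subgraph of $\mathbb G$ which consists of $m$ paths and any number of cycles, all vertex-disjoint, and in which no color is repeated. It has $n$ arcs, and its paths start at the input vertices. The last vertices of the paths are its *sinks*. A *similarity class* consists of all multi-colored subgraphs with a given set of sinks and a given set of colors.

Let $\mathcal T$ be any set of $m$ vertices. There are as many input vertices outside $\mathcal T$ as there are state vertices inside $\mathcal T$. Fix a pairing of the former with the latter. The pairs, together with the remaining single vertices, form what [10] calls a *matrimonial partition*.

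If a multi-colored subgraph has sink set $\mathcal T$, then merging the two vertices of each pair turns it into a *quotient graph* made of disjoint cycles and isolated input vertices. The subgraph is *even* or *odd* according to the number of these cycles. A similarity class is *unbalanced* if its numbers of even and odd members differ. The proof of Lemma 2 will show that this does not depend on the pairing.

A *cactus graph* is built from a path, its *trunk*, by repeating the following step zero or more times: add a cycle on new vertices, together with one arc, its *stem*, from a vertex already present to a vertex of that cycle. The *root* is the first vertex of the trunk. Every vertex of a cactus graph can be reached from the root.

### C. Algebraic Concepts

The *generic rank* $\operatorname{grk}[A\ \ B]$ is the largest rank attained for $p\in\mathbb R^q$. It equals $n$ exactly when some $n\times n$ minor is a nonzero polynomial in $p$.

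The pair is *reducible* if, for some permutation matrix $\Pi$ and identically in $p$,

$$
\Pi A\Pi^{-1}=\begin{bmatrix}A_1&0\\ A_2&A_3\end{bmatrix},\qquad
\Pi B=\begin{bmatrix}0\\ B_1\end{bmatrix}, \tag{2}
$$

where the upper blocks have $n_1$ rows and $1\le n_1\le n$. Otherwise it is *irreducible*.

The definition printed in [10] has $n_1<n$. The two versions agree unless $B$ is identically zero. In that trivial case $n_1=n$ must be allowed, as it is in [11], since otherwise the uncontrollable pair $A=[p_1]$, $B=[0]$ would be irreducible and of full generic rank.

Form (2) says that some nonempty set of state vertices is entered by no arc from outside the set. No vertex of such a set can be reached from an input vertex. Conversely, the unreachable state vertices, if there are any, form such a set. This gives the familiar equivalence [3]

$$
(A,B)\text{ is irreducible}\iff \mathbb G\text{ has a spanning forest rooted at the input vertices.} \tag{3}
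$$

The first textbook fact is the Popov–Belevitch–Hautus test.

**Proposition 1** [13]. *A real pair $(A,B)$ is uncontrollable if and only if there are $\lambda\in\mathbb C$ and a nonzero $w\in\mathbb C^{1\times n}$ such that*

$$
wA=\lambda w,\qquad wB=0. \tag{4}
$$

Numbers are *algebraically independent* if no nonzero polynomial with rational coefficients vanishes at them. Algebraically independent real numbers $p_1,\dots,p_q$ exist, because each $p_k$ need only avoid the countably many numbers which are algebraic over $\mathbb Q(p_1,\dots,p_{k-1})$. The second fact is the basic bound on transcendence degree. Its proof is recalled for completeness.

**Proposition 2** [14, Ch. VIII]. *Let $r\ge0$ and $z_1,\dots,z_r\in\mathbb C$. Any $r+1$ elements of the field $\mathbb Q(z_1,\dots,z_r)$ are algebraically dependent.*

**Proof of Proposition 2:** Write the elements over a common denominator as $x_i=f_i(z)/f(z)$, using polynomials over $\mathbb Q$ of degree at most $d$. The $(N+1)^{r+1}$ products $f(z)^{(r+1)N}\prod_i x_i^{e_i}$ with $0\le e_i\le N$ lie in the rational span of at most $((r+1)dN+1)^r$ monomials in $z$. For large $N$ they are therefore linearly dependent over $\mathbb Q$, which gives a polynomial relation among the $x_i$. ∎

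## III. Main Result

**Theorem 1** (Liu and Morse [10]). *For a linearly parameterized pair $(A,B)$ satisfying the binary assumption, with graph $\mathbb G$, these four conditions are equivalent.*

*(i) $(A,B)$ is structurally controllable.*

*(ii) $(A,B)$ is irreducible and $\operatorname{grk}[A\ \ B]=n$.*

*(iii) Some similarity class of multi-colored subgraphs of $\mathbb G$ is unbalanced, and $\mathbb G$ is spanned by $m$ vertex-disjoint cactus graphs, one rooted at each input vertex.*

*(iv) Some similarity class of multi-colored subgraphs of $\mathbb G$ is unbalanced, and $\mathbb G$ has a spanning forest rooted at the input vertices.*

For example, take

$$
A=\begin{bmatrix}p_1&p_2\\ p_1&0\end{bmatrix},\qquad B=\begin{bmatrix}p_1\\ p_1\end{bmatrix}.
$$

The path $3\to2\to1$ reaches both state vertices and is the only multi-colored subgraph with sink $1$, so (iv) holds. Accordingly, $\det[B\ \ AB]=-p_1^2p_2$ is not identically zero.

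## IV. Analysis

The binary assumption is in force throughout this section. We prove (i)$\iff$(ii), then (ii)$\iff$(iv), and finally (iii)$\iff$(iv).

### A. Proof of Theorem 1, (i)$\iff$(ii)

The rank condition will exclude $\lambda=0$ in (4). The following lemma excludes every other value.

**Lemma 1.** *Let $(A,B)$ be irreducible and satisfy the binary assumption, and give $p_1,\dots,p_q$ algebraically independent real values. Then (4) has no solution with $w\ne0$ and $\lambda\ne0$.*

**Proof of Lemma 1:** Suppose there is such a solution. Put

$$
\mathcal S=\{k\in\mathbf q : wg_k\ne0\},\qquad y_k=p_k\,wg_k\quad(k\in\mathcal S).
$$

Each $y_k$ is nonzero. By (1), the equations (4) read

$$
\sum_{k\in\mathcal S}y_kh_{k1}=\lambda w, \tag{5}
$$

$$
\sum_{k\in\mathcal S}y_kh_{k2}=0. \tag{6}
$$

Since $\lambda w\neq0$, the set $\mathcal S$ is nonempty. Rescaling $w$ rescales the $y_k$ and changes neither $\lambda$ nor $\mathcal S$, so we may assume that one of the $y_k$ equals $\lambda$. The field

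$$
F=\mathbb Q(y_k : k\in\mathcal S)
$$

then contains $\lambda$. By (5) it contains the entries of $w$. Hence it contains the $|\mathcal S|$ algebraically independent numbers $p_k=y_k/(wg_k)$, $k\in\mathcal S$.

Next we show that one generator of $F$ is redundant. Every color occurs on some arc, so by (3) there is a walk from an input vertex whose last arc has its color in $\mathcal S$. Take a shortest such walk, and let $a\in\mathcal S$ be the color of its last arc.

- If this is the only arc of the walk, it leaves an input vertex, so $h_{a2}\ne0$. Some entry of (6) is then a linear relation among the $y_k$, with integer coefficients, in which $y_a$ has coefficient $1$.

- Otherwise the preceding arc has a color $b\notin\mathcal S$, by minimality. Multiplying (5) on the right by $g_b$ gives
$$
\sum_{k\in\mathcal S}(h_{k1}g_b)\,y_k=\lambda\,wg_b=0 .
$$
The coefficients are again integers. Moreover $h_{a1}g_b\ge1$, because the binary vectors $h_{a1}$ and $g_b$ both have a $1$ at the state vertex where the two arcs meet.

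In both cases $y_a$ is a linear combination of the other $y_k$ with rational coefficients. So $F$ is generated by $|\mathcal S|-1$ numbers and contains $|\mathcal S|$ algebraically independent numbers. This contradicts Proposition 2. ∎

**Proof of Theorem 1, (i)$\iff$(ii):** Assume (ii), and give the parameters algebraically independent real values. Some $n\times n$ minor of $[A\ \ B]$ is a nonzero polynomial with integer coefficients, so it does not vanish at these values. Thus (4) forces $w=0$ when $\lambda=0$. By Lemma 1 it also forces $w=0$ when $\lambda\ne0$. The pair is controllable by Proposition 1.

Conversely, let the pair be controllable at some $p$. Proposition 1 with $\lambda=0$ gives $\operatorname{rank}[A\ \ B]=n$. If (2) held, a left eigenvector $w_1$ of $A_1$ would give the nonzero solution $w=[w_1\ \ 0]\,\Pi$ of (4). Hence the pair is irreducible. ∎

### B. Proof of Theorem 1, (ii)$\iff$(iv)

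The rank condition is translated into graphical terms by expanding a determinant.

**Lemma 2.** *Under the binary assumption, $\operatorname{grk}[A\ \ B]=n$ if and only if some similarity class of multi-colored subgraphs of $\mathbb G$ is unbalanced.*

**Proof of Lemma 2:** Fix a set $\mathcal T$ of $m$ vertices and a pairing as in Section II-B. For $j\notin\mathcal T$, let $\phi(j)$ be $j$ itself if $j$ is a state vertex, and the partner of $j$ if $j$ is an input vertex. Then $\phi$ is a bijection onto $\{1,\dots,n\}$. Let $M_{\mathcal T}$ be the $n\times n$ matrix whose column $\phi(j)$ is column $j$ of $[A\ \ B]$. As $\mathcal T$ varies, $\det M_{\mathcal T}$ runs through all $n\times n$ minors of $[A\ \ B]$, up to sign.

Expand $\det M_{\mathcal T}$ over permutations and multiply out the entries. There is one term for each set of $n$ arcs in which one arc enters each state vertex and one arc leaves each vertex outside $\mathcal T$. These are exactly the arc sets of the spanning subgraphs made of vertex-disjoint cycles and $m$ paths ending in $\mathcal T$.

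The permutation belonging to such a term sends $\phi(j)$ to $i$ for each chosen arc $(j,i)_k$. Its cycles are therefore the cycles obtained by merging the paired vertices. If there are $c$ of them, the term is $(-1)^{n-c}$ times the product of the parameters of the chosen arcs. So for each set $\mathcal C$ of $n$ distinct colors, the coefficient of $\prod_{k\in\mathcal C}p_k$ in $\det M_{\mathcal T}$ is

$$
(-1)^n\,(N_{\rm even}-N_{\rm odd}), \tag{7}
$$

where $N_{\rm even}$ and $N_{\rm odd}$ count the even and odd multi-colored subgraphs with sink set $\mathcal T$ and color set $\mathcal C$. A different pairing only permutes the columns of $M_{\mathcal T}$, so it does not affect whether (7) is zero.

The terms with a repeated color cancel. Indeed, $p_k$ enters in the same way into all rows in which $g_k$ has a $1$, and into no other row. Subtracting one of these rows from the others leaves $p_k$ in at most one row, so $\det M_{\mathcal T}$ has degree at most one in $p_k$.

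Thus some $n\times n$ minor is a nonzero polynomial if and only if (7) is nonzero for some $\mathcal T$ and $\mathcal C$. ∎

**Proof of Theorem 1, (ii)$\iff$(iv):** Combine Lemma 2 with (3). ∎

### C. Proof of Theorem 1, (iii)$\iff$(iv)

Every vertex of a cactus graph can be reached from its root, so (iii) implies (iv).

Assume (iv). An unbalanced class is nonempty, so there is a multi-colored subgraph. Take its $m$ paths as trunks, and attach its cycles one at a time as follows. As long as some cycles are unattached, their vertices form a nonempty set of state vertices. This set can be reached from an input vertex, so some arc of $\mathbb G$ enters it from outside, that is, from one of the $m$ cactus graphs built so far. Use that arc as a stem to attach the cycle which it enters. When no cycle is left, the $m$ cactus graphs are vertex-disjoint, are rooted at the input vertices, and span $\mathbb G$. Hence (iii) holds. ∎

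## V. Conclusion

The characterization of Liu and Morse under the binary assumption follows from a count of field generators, one determinant expansion, and the attachment of cycles to trunks.

The count uses little of the binary assumption. If the $g_k$ and $h_k$ are arbitrary nonnegative real vectors, one may replace $\mathbb Q$ by the countable field generated by their entries, and the inequality $h_{a1}g_b\ge1$ by $h_{a1}g_b>0$. Section IV-A then proves the equivalence of (i) and (ii) for such pairs as well. A natural question is whether a similar count shortens the analysis of fixed modes of multi-channel systems in [15].
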